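# Balance + Barrier: The Idealized Polyhedral Method for Adaptive Conjoint Converges Exponentially for Almost Every Error-Free Respondent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral method for adaptive conjoint analysis estimates part-worths by the analytic center of all recorded inequalities. It then asks a question that is utility-balanced at that center, along the direction of greatest uncertainty. We prove that this rule converges exponentially when utility is linear in $d$ features, answers are error-free, and balanced questions are available. With binary questions, the uncertainty after $n$ answers is eventually at most $e^{-cn/d^3}$ for almost every part-worth vector. More generally, for a uniformly distributed respondent and a starting polytope with $O(d)$ inequalities, *any* rule asking balanced binary questions about unresolved pairs reaches relative accuracy $\varepsilon$ in $O(d^3\log(2d/\varepsilon))$ questions on average. No inequality is dropped or reweighted. The dependence on $\varepsilon$ is optimal, whereas the classical analytic-center bounds are of order $\varepsilon^{-2}$.

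**Keywords:** conjoint analysis; utility balance; polyhedral method; analytic center; average-case complexity

## 1 Introduction

An adaptive questionnaire fits a preference model, shows products that the model rates equally, and refits. Kang, Ren, Feinberg, and Papalambros (2019) use this loop to optimize product form. They tune the weight on exploration, the search for the next pair, and the response cutoffs empirically. Their formal analysis treats a nonadaptive design with observed utilities, so it leaves open whether the adaptive loop converges, and how quickly.

We answer this question for the loop that precedes theirs: the polyhedral method of Toubia, Hauser, and Simester (2004), which uses the analytic center where Kang et al. use a support vector machine. Its rationale is that a balanced question should roughly halve the set of feasible part-worths. For a single question this can fail badly. Old, redundant inequalities can push the analytic center into a corner, where the next answer removes almost nothing.

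We show that such questions cannot dominate a questionnaire. For error-free respondents with linear utility, and questions balanced at the analytic center, the findings are:

- **Any unresolved pair will do.** For a population with a regular density (Section 3.4), the expected length is logarithmic in the accuracy and, for a fixed answer format, polynomial in the dimension (Theorem 1).
- **The binary polyhedral method converges exponentially for almost every respondent** (Theorem 2). If prices can be set freely, a random shift of the starting box gives this with probability one for every respondent in a known bounded set (Corollary 2).
- **Random directions yield a constant number of bits per question, regardless of dimension.** This holds on average for a uniform population when all directions are available (Theorem 3).

Section 2 reviews earlier work and Section 3 sets out the model. Sections 4–6 treat three classes of questionnaires. Section 7 compares the bounds and states their limits.

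## 2 Prior Literature

Polyhedral question design was introduced for metric answers by Toubia, Simester, Hauser, and Dahan (2003), and for choices by Toubia et al. (2004). Toubia, Hauser, and Garcia (2007) gave it a Bayesian interpretation, and Sauré and Vielma (2019) developed an ellipsoidal alternative. Wei, Liu, and Xu (2026) note that the polyhedral method guarantees no fixed reduction per iteration. They obtain a convergence rate for a different method, built on enclosing-ball centers and coordinate-wise cuts.

Table 1 lists related guarantees. Its first two rows concern finding a point in a convex set that contains an $\varepsilon$-ball.

**Table 1: Dependence of the Number of Cuts on Accuracy**

| Research | Center | Guarantee | Dependence |
|---|---|---|---|
| Nesterov (1995); Goffin, Luo, and Ye (1996) | Analytic barrier, all cuts kept | Worst case | $\varepsilon^{-2}$, up to logarithms |
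| Atkinson and Vaidya (1995) | Analytic, cuts dropped | Worst case | $\log^2(1/\varepsilon)$ |
| Lobel, Paes Leme, and Vladu (2018) | Centroid of a modified body | Worst case | $\log(1/\varepsilon)$ |
| This study | Analytic, all cuts kept | Average respondent | $\log(1/\varepsilon)$ |

We know of no earlier logarithmic bound for the polyhedral rule itself. Two ingredients of our proof are classical: the barrier increment of Lemma 1 and the determinant argument of Lemma 3 follow Nesterov (1995) and Goffin et al. (1996). The ellipsoid inclusions are due to Sonnevend (1986). The new step is to measure each cut against the *current* polytope and to evaluate the barrier at the *random respondent*. The scale of the polytope then cancels from the comparison. Section 6 also uses the information-gain viewpoint of Freund, Seung, Shamir, and Tishby (1997).

## 3 Model

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

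### 3.1 Data

A respondent has part-worths $w\in\mathbb R^d$. They lie in a known, bounded, full-dimensional polytope $P_0$, described by $m$ nonconstant affine inequalities.

A product with features $\phi$ has utility $w^T\phi$ minus its price. The features may be any function of form and functional attributes. Comparing two products reveals the sign of
$$s(w)=a^Tw-b,$$
where $a$ is the feature difference and $b$ is the price difference. Let $\mathcal A$ be the set of available nonzero feature differences. It can be any nonempty, bounded, symmetric set. A price-free model with part-worths normalized to a simplex has the same form within the simplex's affine hull.

We allow other answer formats. A question of *format* $(J,k)$ consists of:

- a list of at most $J$ nonconstant affine functions;
- a partition of the current polytope, up to null sets, into cells. Each cell is defined by adding at most $k$ inequalities $s\ge0$, with $s$ or $-s$ on the list;
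- for each cell, a designated *lead* inequality among those added, whose linear part lies in $\mathcal A$.

The respondent reports the cell containing $w$. A binary question has format $(1,1)$. Appendix A covers graded and multi-profile questions.

After $j$ answers the polytope is $P_j$. It has $m_j\le m+kj$ recorded inequalities, including redundant ones. Write $s_j(y)=a_j^Ty-b_j$ for the lead function of answer $j$.

### 3.2 Prediction and uncertainty

With sums running over all $m_j$ recorded inequalities, define
$$\Phi_j(y)=\sum_s\log s(y),\qquad x_j=\arg\max_{P_j}\Phi_j,\qquad H_j=\sum_s\frac{\nabla s\,\nabla s^T}{s(x_j)^2}.$$
The estimate $x_j$ is the *analytic center*. For a direction $a$, define its *radius* and its *width*, and let $\Delta_j$ be the largest available width:
$$r_j(a)=(a^TH_j^{-1}a)^{1/2},\qquad W_j(a)=\max_{y,y'\in P_j}a^T(y-y'),\qquad \Delta_j=\sup_{a\in\mathcal A}W_j(a).$$
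The sequence $\Delta_j$ is nonincreasing. Once $\Delta_j\le\varepsilon$, the estimate predicts every available utility difference to within $\varepsilon$. If all pairs of designs are available, a design that is optimal under $x_j$ is then within $\varepsilon$ of optimal for the respondent.

### 3.3 Query design

Question $j$ may depend on earlier answers and on randomness independent of $w$. It is *balanced* if each of its possible lead functions $s(y)=a^Ty-b$ satisfies
$$|s(x_{j-1})|\le r_{j-1}(a). \tag{1}$$
Exact balance is obtained by setting $b=a^Tx_{j-1}$. Condition (1) also permits an approximately computed center.

For $0<\kappa\le1$, the question is *$\kappa$-greedy* if each possible lead direction satisfies
$$r_{j-1}(a)\ge\kappa\sup_{a'\in\mathcal A}r_{j-1}(a'). \tag{2}$$

The *idealized polyhedral method* asks binary, exactly balanced, $1$-greedy questions, with $\mathcal A$ the unit sphere. It cuts through $x_{j-1}$, perpendicular to a longest axis of the ellipsoid defined by $H_{j-1}$. In this case $\Delta_j$ is the diameter of $P_j$.

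### 3.4 Population

For $V\ge0$, a density $f$ on $P_0$ is *$V$-regular* if
$$f(v+\lambda(y-v))\ge\lambda^Vf(y)\qquad(v,y\in P_0,\ 0<\lambda\le1). \tag{3}$$
The uniform density has $V=0$. A log-concave density with $\max f/\min f\le e^V$ satisfies (3), because $e^{-V(1-\lambda)}\ge\lambda^V$. The condition is preserved by mixing, so it covers finite mixtures of normals truncated to $P_0$.

Let $\mathcal F_j$ contain the first $j$ questions and answers, together with the next question or the decision to stop. Given $\mathcal F_j$, the density of $w$ is proportional to $f$ on $P_j$. Almost surely, $w$ lies on none of the listed hyperplanes.

## 4 Case 1: Any Balanced Questionnaire

### 4.1 Questionnaire length

**Theorem 1.** *Let $w$ have a $V$-regular density, and let $0<\varepsilon\le\Delta_0$. Suppose every question is balanced and has format $(J,k)$. Suppose also that question $j$ is asked only if its possible lead directions satisfy $W_{j-1}(a)\ge\varepsilon/m_{j-1}$. Put*
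$$\Lambda=4eJ(d+V),\qquad K=36d\Lambda^{2k},\qquad B=m(m+k)\Delta_0/\varepsilon .$$
*Then the number $N$ of questions asked satisfies*
$$\mathbb E N\le4m\log\Lambda+2K\log(2KB). \tag{4}$$

In particular, a rule may ask a balanced binary question about any pair with width above $\varepsilon$, until none remains. For a uniform population it reaches $\Delta_N\le\varepsilon$ with
$$\mathbb EN=O\big(m\log(2d)+d^3\log(m\Delta_0/\varepsilon)\big).$$

The proof uses the quantities
$$R_j=r_{j-1}(a_j),\qquad M_j=\max_{P_{j-1}}|s_j|,\qquad \rho_j=R_j/M_j,\qquad D_j=\Phi_j(x_j)-\Phi_j(w)\ge0 .$$
A question with small $\rho_j$ typically reduces the barrier gap $D_j$. A question with large $\rho_j$ increases a determinant. We bound the two effects in turn.

### 4.2 Upper bound of the barrier gap

**Lemma 1.** *For every direction $a$,*
$$2r_j(a)\le W_j(a)\le2m_jr_j(a). \tag{5}$$
*If question $j$ is balanced, then for every $y$ in the interior of $P_j$,*
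$$\Phi_{j-1}(y)+\log s_j(y)\le\Phi_{j-1}(x_{j-1})+\log(2R_j). \tag{6}$$

**Proof.** For $y\in\mathbb R^d$ and each inequality recorded by time $j$, put $h_s=s(y)/s(x_j)-1$. The first-order condition at $x_j$ gives $\sum_sh_s=0$. Set
$$t^2=\sum_sh_s^2=(y-x_j)^TH_j(y-x_j).$$
If $t\le1$, then every $h_s\ge-1$, so $y\in P_j$. If $y\in P_j$, the numbers $1+h_s$ are nonnegative and sum to $m_j$, so $t^2\le m_j^2-m_j$. These two inclusions prove (5).

Let $\omega(u)=u-\log(1+u)$. For $h>-1$ we have $\omega(h)\ge\omega(|h|)$. Also, $\omega(u)/u^2=\int_0^1v(1+uv)^{-1}dv$ decreases on $u>0$. For interior $y$, therefore,
$$\Phi_j(x_j)-\Phi_j(y)=\sum_s\omega(h_s)\ge\omega(t).$$

Apply this at time $j-1$. By (1) and Cauchy–Schwarz, $s_j(y)\le R_j(1+t)$. The left side of (6) is thus at most
$$\Phi_{j-1}(x_{j-1})+\log R_j+2\log(1+t)-t .$$
Finally, $2\log(1+t)-t\le\log(4/e)<\log2$. ∎

By (5), $R_j\le W_{j-1}(a_j)/2\le M_j$, so $\rho_j\le1$. Define
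$$Y_j=\max_s\ \log\frac{\max_{P_{j-1}}|s|}{|s(w)|}\ \ge0,$$
where $s$ ranges over the list of question $j$. Use (6) for the lead inequality, and bound each other new function by its maximum on $P_{j-1}$. This gives $D_j-D_{j-1}\le\log(2\rho_j)+kY_j$. Since $D_n\ge0$,
$$\sum_{j\le n}\log\frac1{2\rho_j}\le D_0+k\sum_{j\le n}Y_j. \tag{7}$$
For binary questions, the same step reads
$$D_j-D_{j-1}\le\log\frac{2R_j}{s_j(w)}. \tag{8}$$

### 4.3 Upper bound of $\mathbb E[Y_j\mid\mathcal F_{j-1}]$

**Lemma 2.** *Let $w$ have a $V$-regular density restricted to a polytope $P\subseteq P_0$ of positive mass. Let $s$ be nonconstant and affine, with $M=\max_P|s|$. Then, for every $\delta>0$,*
$$\Pr(|s(w)|\le\delta M)\le4(d+V)\delta .$$

**Proof.** After changing sign if necessary, choose $v\in P$ with $s(v)=M$. Let $g$ be the density of $s(w)/M$.

For $u<1$, the map $y\mapsto v+\lambda(y-v)$ sends the slice of $P$ at level $u$ into the slice at level $1-\lambda(1-u)$. It multiplies slice volume by $\lambda^{d-1}$. By (3),
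$$g(1-\lambda(1-u))\ge\lambda^{d-1+V}g(u).$$
Integrating over $0<\lambda<1$ gives $g(u)\le(d+V)/(1-u)$. Hence $g\le2(d+V)$ on $[-1/2,1/2]$. This proves the claim for $\delta\le1/2$, and it is trivial otherwise. ∎

A union bound gives $\Pr(Y_j>u\mid\mathcal F_{j-1})\le\min\{1,4J(d+V)e^{-u}\}$. Also, $D_0$ is at most the sum of $\log(\max_{P_0}s/s(w))$ over the $m$ initial inequalities. Integrating the tails yields
$$\mathbb E[Y_j\mid\mathcal F_{j-1}]\le\log\Lambda,\qquad \mathbb ED_0\le m\log(4e(d+V))\le m\log\Lambda. \tag{9}$$
The first bound does not depend on how small or thin $P_{j-1}$ has become.

### 4.4 Upper bound of $\sum_j\rho_j^2$

**Lemma 3.** *For $0\le p<q$, let $M_*=\min_{p<j\le q}M_j$. Then, along every sequence of answers,*
$$\sum_{p<j\le q}\rho_j^2\le3d\log\left(1+(q-p)\Big(\frac{m_p\Delta_p}{2M_*}\Big)^2\right). \tag{10}$$

**Proof.** For $j\ge p$, (5) gives $2r_j(a)\le W_j(a)\le W_p(a)\le2m_pr_p(a)$ for every $a$. Hence $H_j\succeq H_p/m_p^2$.

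For $i\le j$ we also have $s_i(x_j)\le M_i$, because $x_j\in P_{i-1}$. Adding the two resulting lower bounds on $H_j$ gives
$$2H_j\succeq G_j:=\frac{H_p}{m_p^2}+\sum_{p<i\le j}\frac{a_ia_i^T}{M_i^2}.$$
Put $\ell_j=a_j^TG_{j-1}^{-1}a_j/M_j^2$. Then
$$\rho_j^2\le\min\{1,2\ell_j\}\le3\log(1+\ell_j)=3\log\frac{\det G_j}{\det G_{j-1}}.$$
The sum telescopes to $3\log\det(G_p^{-1}G_q)$. Each eigenvalue of $G_p^{-1}G_q$ is at most
$$1+\sum_{p<i\le q}\frac{m_p^2\,r_p(a_i)^2}{M_i^2}.$$
Since $r_p(a_i)\le\Delta_p/2$, this proves (10). ∎

### 4.5 Upper bound of the questionnaire length

**Proof of Theorem 1.** Fix an integer $T$, and put $n=\min\{N,T\}$ and $\bar n=\mathbb En$. Applying $\log z\le(z^2-1)/2$ at $z=2\Lambda^k\rho_j$ gives
$$\log\frac1{2\rho_j}\ge k\log\Lambda+\frac12-2\Lambda^{2k}\rho_j^2 .$$
Substitute this into (7) and take expectations. The event $\{j\le n\}$ belongs to $\mathcal F_{j-1}$, so (9) gives $\mathbb E\sum_{j\le n}Y_j\le\bar n\log\Lambda$. The terms $k\bar n\log\Lambda$ cancel, leaving
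$$\bar n\le2m\log\Lambda+4\Lambda^{2k}\,\mathbb E\sum_{j\le n}\rho_j^2. \tag{11}$$

For $j\le n$, the width assumption gives $M_j\ge\varepsilon/(2(m+k)n)$. Lemma 3 then yields
$$\sum_{j\le n}\rho_j^2\le3d\log(1+n^3B^2)\le9d\log(1+nB).$$
By (11) and Jensen's inequality,
$$\bar n\le2m\log\Lambda+K\log(1+\bar nB).$$
Since $2KB\ge1$, we have $\log(1+\bar nB)\le\log(2KB)+\bar n/(2K)$. Rearranging bounds $\bar n$ by the right side of (4). Letting $T\to\infty$ completes the proof. ∎

## 5 Case 2: The Polyhedral Method

### 5.1 The average respondent

For a $\kappa$-greedy question, (2) and (5) give
$$W_{j-1}(a_j)\ge2R_j\ge\kappa\Delta_{j-1}/m_{j-1}. \tag{12}$$
Theorem 1 therefore applies, with $\kappa\varepsilon$ in place of $\varepsilon$, for as long as $\Delta_{j-1}>\varepsilon$.

**Corollary 1.** *For a balanced, $\kappa$-greedy questionnaire, a $V$-regular population, and $\varepsilon\le\Delta_0$, the expected number of questions until $\Delta_j\le\varepsilon$ satisfies (4) with $B=m(m+k)\Delta_0/(\kappa\varepsilon)$.*

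### 5.2 Almost every respondent

A bound on expected length does not by itself give a rate for an individual. The terms $Y_j$ all depend on the same $w$, and they can be strongly correlated. The next theorem controls this dependence.

**Theorem 2.** *Consider a binary, balanced, $\kappa$-greedy questionnaire. Let $w$ be uniform on $P_0$, and let $n\ge\max\{m,1/\kappa\}$. With probability at least*
$$1-C\sqrt{\frac{d^3\log^3n}{n}}-\frac{4m\log(4ed)}n,$$
*we have $\Delta_n\le n^C\Delta_0\,e^{-cn/d^3}$. Consequently, for Lebesgue-almost every $w\in P_0$, almost surely over any randomness in the rule,*
$$\limsup_{n\to\infty}\frac1n\log\Delta_n\le-\frac c{d^3}. \tag{13}$$

**Proof.** For binary questions, $R_j$ and $M_j$ are $\mathcal F_{j-1}$-measurable. By (12),
$$M_j\ge R_j\ge\Delta_{j-1}/(4n^2)\qquad(j\le n). \tag{14}$$
Summing (8) and using $D_n\ge0$ gives
$$n\le D_0+\sum_{i\le n}\log\frac{2eR_i}{s_i(w)}. \tag{15}$$

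*Step 1: Replace each term by one that later answers determine.* Put $\delta_i=R_i/n^3$. Let $\tau_i$ be the first $t\in\{i,\dots,n\}$ with $\Delta_t\le\delta_i$, or $\infty$ if there is none. Let $w_i=x_{\tau_i}$ if $\tau_i$ is finite, and $w_i=w$ otherwise. In both cases $|s_i(w_i)-s_i(w)|\le\delta_i$. With $\log^+=\max\{\log,0\}$, define
$$Z_i=\log^+\frac{4eR_i}{\max\{s_i(w_i),\delta_i\}},\qquad \bar Z_i=\mathbb E[Z_i\mid\mathcal F_{i-1}].$$

We have $0\le Z_i\le\beta:=\log(4en^3)$. The denominator in $Z_i$ is at least $s_i(w)/2$, so Lemma 2 gives
$$\bar Z_i\le\int_0^\infty\Pr\big(|s_i(w)|\le8eR_ie^{-u}\mid\mathcal F_{i-1}\big)\,du\le32ed\,\rho_i. \tag{16}$$

If $s_i(w)\ge\delta_i$, the denominator is at most $2s_i(w)$, and $Z_i$ dominates the $i$th term in (15). By Lemma 2, this holds for every $i\le n$ except with probability at most $4d/n^2\le4/n$. Outside that event,
$$n\le D_0+\sum_{i\le n}Z_i. \tag{17}$$

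*Step 2: Bound the variance.* Put $\xi_i=Z_i-\bar Z_i$, so $|\xi_i|\le\beta$. Let $i\le j\le n$.

The variable $\xi_i\mathbf 1\{\tau_i<j\}$ is $\mathcal F_{j-1}$-measurable, so its product with $\xi_j$ has mean zero. Moreover, $\{\tau_i\ge j\}\in\mathcal F_{j-1}$ and $\mathbb E[|\xi_j|\mid\mathcal F_{j-1}]\le2\bar Z_j$. Hence
$$\mathbb E\Big(\sum_{i\le n}\xi_i\Big)^2\le4\beta\sum_{i\le n}\mathbb E\sum_{j=i}^{\min\{\tau_i,n\}}\bar Z_j. \tag{18}$$

For each $j$ in the inner sum, $\Delta_{j-1}>\delta_i$. This follows from the definition of $\tau_i$ when $j>i$, and from $\Delta_{i-1}\ge2R_i$ when $j=i$. Applying (14) twice gives
$$M_j\ge\Delta_{i-1}/(16n^7).$$
Lemma 3, started at $p=i-1$, now bounds the sum of $\rho_j^2$ over this range by $Cd\log n$.

By (16) and Cauchy–Schwarz, each inner sum in (18) is at most $Cd\sqrt{nd\log n}$. So (18) is at most $C(dn\log n)^{3/2}$, and Chebyshev's inequality gives
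$$\Pr\Big(\sum_{i\le n}\xi_i>n/4\Big)\le C\sqrt{d^3\log^3n/n}.$$

*Step 3: Deduce the rate.* By (9) and Markov's inequality, $\Pr(D_0>n/4)\le4m\log(4ed)/n$. Outside the three exceptional events, (16) and (17) give
$$\frac n2\le\sum_{i\le n}\bar Z_i\le32ed\Big(n\sum_{i\le n}\rho_i^2\Big)^{1/2}.$$
Apply Lemma 3 with $p=0$ and $M_*\ge\Delta_n/(4n^2)$. This yields
$$\frac{cn}{d^3}\le\log\big(5n^7(\Delta_0/\Delta_n)^2\big),$$
which is the first assertion.

The failure probabilities are summable over $n=2^l$. The Borel–Cantelli lemma and the monotonicity of $\Delta_n$ give (13) almost surely, with $c$ halved. Fubini's theorem gives the statement for almost every $w$. ∎

The exceptional set in (13) is Lebesgue-null. The rate therefore holds almost surely in *every* population that has a density, regular or not.

### 5.3 Every respondent

**Corollary 2.** *Suppose that price differences are unrestricted and that $\mathcal A$ lies in the unit ball. Take a binary, balanced, $\kappa$-greedy questionnaire for the cube $[-2d,2d]^d$. Run it in coordinates shifted by a vector $U$ drawn uniformly from $[-(2d-1),2d-1]^d$. Then, for every fixed $w\in[-1,1]^d$ and $0<\varepsilon\le1$, it reaches $\Delta_j\le\varepsilon$ in $O(d^3\log(2d/(\kappa\varepsilon)))$ questions in expectation. It also satisfies (13) with probability one.*

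**Proof.** The questionnaire learns $w'=w-U$. It asks about the sign of $a^Tw'-b$ by showing the price difference $b+a^TU$.

The vector $w'$ is uniform on a subcube of $[-2d,2d]^d$ with relative volume $(1-1/(2d))^d\ge1/2$. Its density is thus at most twice the uniform density. Apply Corollary 1 and Theorem 2, with $m=2d$ and $\Delta_0\le4d^{3/2}$. ∎

## 6 Case 3: Randomly Oriented Questions

The original aim of choice balance was to remove a fixed fraction of the feasible volume with each answer. A random choice of direction achieves this on average.

**Theorem 3.** *Let $d\ge2$, let $w$ be uniform on $P_0$, and suppose all directions are available. Let question $j$ ask for the sign of $g_j^TH_{j-1}^{1/2}(w-x_{j-1})$, where the $g_j$ are independent standard normal vectors. Then*
$$c\,\big(n-m\log(4ed)\big)\ \le\ \mathbb E\log\frac{\operatorname{vol}P_0}{\operatorname{vol}P_n}\ \le\ n\log2 .$$

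**Proof.** Condition on the history before $g_j$ is drawn. Let $I_j$ be the conditional expectation of $\log(\operatorname{vol}P_{j-1}/\operatorname{vol}P_j)$. If the question splits the volume in proportions $\theta$ and $1-\theta$, then $I_j$ is the mean binary entropy of $\theta$. Hence
$$\mathbb E[2\theta(1-\theta)]\le I_j\le\log2. \tag{19}$$
This proves the upper bound.

Use coordinates $u=H_{j-1}^{1/2}(w-x_{j-1})$. The polytope becomes $\{u:v_i^Tu\ge-1\text{ for all }i\}$, where $\sum_iv_iv_i^T$ is the identity. It contains $\{u:|v_i^Tu|\le1\text{ for all }i\}$, which is isometric to a central $d$-dimensional section of $[-1,1]^{m_{j-1}}$. Vaaler (1979) proved that every such section has volume at least $2^d$. So $u$ has density at most $2^{-d}$.

Put $\gamma=\|u\|/\sqrt d$. The unit ball in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Therefore $\Pr(\gamma\le t)\le\min\{1,(3t)^d\}\le3t$, and $\mathbb E\log^+(1/\gamma)\le3$.

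We have $\mathbb E\log\|g_j\|\le\log\sqrt d$, and $\mathbb E\log|z|>-1$ for a standard normal scalar $z$. Thus (8) gives
$$\mathbb E[D_j-D_{j-1}]\le2-\mathbb E\log\gamma\le5-\mathbb E\log^+\gamma. \tag{20}$$

Let $L=e^{12}$. If $\Pr(\gamma>L)\ge1/2$, the right side of (20) is at most $-1$.

Otherwise, let $u'$ be an independent copy of $u$, and put $\alpha=1/(24L^2)$. The points with $\gamma\le L$ whose angle to $u'$ is at most $\alpha$ lie in a cylinder of length $L\sqrt d$ and radius $\alpha L\sqrt d$. Their probability is at most
$$2^{-d}L\sqrt d\,(6\alpha L)^{d-1}\le6\alpha L^2=\tfrac14 .$$
So the angle between $u$ and $u'$ exceeds $\alpha$ with probability at least $1/4$.

A uniformly random central hyperplane separates two vectors with probability equal to their angle divided by $\pi$. The left side of (19) is the probability that $u$ and $u'$ are separated. Hence $I_j\ge c_0:=\alpha/(4\pi)$.

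In both cases, $\mathbb E[D_j-D_{j-1}]\le-1+6I_j/c_0$. Sum over $j\le n$, take expectations, and use $D_n\ge0$ and (9). ∎

## 7 Comparison of the Bounds

### 7.1 Remark 1

The dependence on accuracy is optimal. Take a uniform population and let $\mathcal A$ be the unit sphere. A final cell of diameter at most $\varepsilon$ has volume at most $\varepsilon^d$. By Shannon's source-coding bound, every binary questionnaire needs at least $\log_2(\operatorname{vol}P_0/\varepsilon^d)$ questions on average.

For the polyhedral method, the coefficient of $\log(1/\varepsilon)$ therefore lies between $cd$ and $Cd^3$. We do not close this gap. Theorem 3 has the optimal order, but it concerns volume rather than diameter.

### 7.2 Remark 2

Theorem 1 fails for the maximum-margin center, that is, the center of the largest inscribed ball. Let $w$ be uniform on the triangle with vertices $(0,\pm h)$ and $(1,0)$, and let $\mathcal A=\{\pm(1,0)\}$.

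With probability $1/4$, the first coordinate of $w$ exceeds $1/2$. On that event, until the cuts reach $1/2$, each exactly balanced question leaves a similar triangle and advances its base by at most $h$. Reaching width $1/2$ thus takes at least $1/(8h)$ questions on average. With the analytic center, (4) gives a bound independent of $h$.

### 7.3 Remark 3

The results concern finitely many features and questions satisfying (1). With discrete attributes and no continuous price, such questions need not exist. In particular, we do not analyze the knapsack approximation of Toubia et al. (2004). We also make no claim for every respondent from a fixed starting polytope. The constants are too large to prescribe the length of a short survey.

## APPENDIX A: Accommodating Graded and Multi-Profile Questions

*Four-point scale.* Suppose the respondent says "much better" when $|s(w)|$ exceeds a cutoff $\tau\ge0$. Take the list $s,\ s-\tau,\ s+\tau$, and record the sign of $s$ as the lead inequality. This has format $(3,2)$. The cutoff need not be known: it may be one coordinate of $w$, provided the joint density is regular and $\tau\ge0$ on $P_0$.

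*Choice among $q$ profiles.* Price $q$ profiles with distinct features so that they tie at the center. An answer adds $q-1$ inequalities, so the format is $(q(q-1)/2,\ q-1)$. Take the added inequality of largest radius as the lead. If some pair of profiles satisfies (2), the triangle inequality for $r_{j-1}$ makes the question $\kappa/2$-greedy.

Theorem 1 and Corollary 1 apply to both formats.

## APPENDIX B: Robustness to Small Response Errors

Consider binary questions as in Theorem 1, each of width at least $\varepsilon$. Suppose the respondent answers correctly when $|s(w)|>\eta$, and arbitrarily otherwise. This covers any response error or utility misspecification of size at most $\eta$.

In the error-free run, $M_j\ge\varepsilon/2$. By Lemma 2, question $j$ has $|s_j(w)|\le\eta$ with conditional probability at most $8(d+V)\eta/\varepsilon$. The two runs agree until this first happens. They are therefore identical with probability at least
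$$1-8(d+V)\,\bar N\,\eta/\varepsilon,$$
where $\bar N$ is the right side of (4).

## References

Atkinson, D. S., and P. M. Vaidya (1995). A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming* 69, 1–43.

Freund, Y., H. S. Seung, E. Shamir, and N. Tishby (1997). Selective sampling using the query by committee algorithm. *Machine Learning* 28, 133–168.

Goffin, J.-L., Z.-Q. Luo, and Y. Ye (1996). Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization* 6, 638–652.

Kang, N., Y. Ren, F. Feinberg, and P. Papalambros (2019). Form + Function: Optimizing aesthetic product design via adaptive, geometrized preference elicitation. arXiv:1912.05047, with technical and online appendices.

Lobel, I., R. Paes Leme, and A. Vladu (2018). Multidimensional binary search for contextual decision-making. *Operations Research* 66, 1346–1361.

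Nesterov, Y. (1995). Complexity estimates of some cutting plane methods based on the analytic barrier. *Mathematical Programming* 69, 149–176.

Sauré, D., and J. P. Vielma (2019). Ellipsoidal methods for adaptive choice-based conjoint analysis. *Operations Research* 67, 315–338.

Sonnevend, G. (1986). An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. *Lecture Notes in Control and Information Sciences* 84, 866–875.

Toubia, O., J. R. Hauser, and R. Garcia (2007). Probabilistic polyhedral methods for adaptive choice-based conjoint analysis: Theory and application. *Marketing Science* 26, 596–610.

Toubia, O., J. R. Hauser, and D. I. Simester (2004). Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research* 41, 116–131.

Toubia, O., D. I. Simester, J. R. Hauser, and E. Dahan (2003). Fast polyhedral adaptive conjoint estimation. *Marketing Science* 22, 273–303.

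Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics* 83, 543–553.

Wei, J., J. Liu, and H. Xu (2026). Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418.
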